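# Noise-Preserving Regularization: Matching the Residual to the Noise Gives a Near-Optimal Convex Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-preserving tuning sets the weight of a prior so that one statistic of the residual agrees with that of the noise. We study what happens when the whole regularizer is chosen so that the whole law of the residual agrees. Under Gaussian noise, every signal distribution with a finite second moment admits exactly one convex regularizer with this property. It is obtained by fitting a convex potential flow to noisy images by maximum likelihood.

We prove that its mean squared error is at most $\varphi^2<2.62$ times that of the best convex regularizer designed with ground truth, where $\varphi$ is the golden ratio. The bound holds in every dimension and is stable under training error and distribution shift. For log-concave priors the sharp factor is 2, even against the Bayes estimator. In Gaussian compressed sensing, the same construction needs asymptotically at most $\varphi^2$ times as many measurements as any convex regularizer to reach an error of the same order.

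## 1 Introduction

In a linear inverse problem, a signal $x\in\mathbb R^n$ must be recovered from

$$y=Ax+e,$$

where $A$ is known and $e$ is noise. The tempered maximum a posteriori (MAP) reconstruction is

$$\hat x(\lambda)\in\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda R(x). \tag{1}$$

Liu et al. (2022) take $R=-\log p_G$ for a normalizing flow $G$ and propose COEP. It follows the minimizer as $\lambda$ grows from zero and stops when the empirical entropy of the residual reaches the entropy of the noise. The idea behind this rule is that a good reconstruction should leave a residual that looks like noise, a property that can be checked without ground truth.

Their analysis concerns the optimization, under assumptions on a non-convex landscape. It does not bound the distance between $\hat x$ and $x$. This leaves two questions.

**Question 1.** Does making the residual look like noise guarantee a reconstruction comparable to one tuned with ground truth?

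**Question 2.** Does this principle lead to an objective that can be minimized globally, and does the guarantee survive in compressed sensing?

When only the entropy is matched, the answer to Question 1 is no (Proposition 2(iv)). When the full distribution is matched, both answers are yes. Our contributions are as follows.

- We show that matching the law of the residual determines a unique convex regularizer, which depends only on the law of the noisy data (Proposition 1).
- We prove an oracle inequality for every monotone flow and every test distribution (Theorem 1). For an exact fit, the loss against the best supervised convex regularizer is at most 4.2 dB. A misfit of $K$ nats adds at most $\sigma\sqrt{2K}$ to the root mean squared error.
- We prove that the regularizer competes with every convex regularizer in compressed sensing, prior by prior (Theorem 2).

Section 2 reviews earlier work and Section 3 defines the method. Section 4 states the guarantees, and Section 5 shows how far they can be improved. Proofs are in the appendix.

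## 2 Related Works

### 2.1 Generative Priors and Optimal Convex Regularizers

Recovery guarantees for general generative priors usually assume a solver for a non-convex problem (Bora et al., 2017) or a posterior sampler (Jalal et al., 2021). The performance of a *given* convex regularizer is well understood (Chandrasekaran et al., 2012; Oymak and Hassibi, 2016).

Less is known about the *best* convex regularizer for a given source. Celentano and Montanari (2022) prove asymptotic lower bounds for permutation-invariant penalties, expressed through the optimal proximal denoising risk. Tan et al. (2026) study such limits for rotationally invariant designs. Traonmilin et al. (2021) treat low-dimensional models such as sparse vectors and low-rank matrices. Leong et al. (2022) optimize a volume-normalized criterion over gauges.

We know of no earlier published criterion based on residual matching that is provably within a constant of the best convex regularizer for arbitrary priors.

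### 2.2 Tuning Without Ground Truth

For Gaussian noise, entropy matching is Morozov's discrepancy principle. The wish for a noise-like residual also appears in the "method noise" of Buades et al. (2005). The closest earlier method is that of Dittmer et al. (2020), who train a denoiser adversarially, with one critic comparing its residuals to noise samples.

Other work constrains the law of the *output* (Blau and Michaeli, 2018; García Trillos and Sen, 2023). Donoho (2002) obtains an asymptotic factor of two for minimum-complexity reconstruction at matched distortion.

Stein's (1981) unbiased risk estimate also needs no ground truth, and at the population level it selects the best denoiser in a class exactly. Our question is different: what do residual matching and likelihood training guarantee by themselves? For denoisers based on Tweedie's formula, known conversions from density error to denoising error carry dimension-dependent factors (Saha and Guntuboyina, 2020). Theorem 1 has none.

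## 3 Methodology

### 3.1 Preliminaries

All signal laws have finite second moments. A *convex regularizer* is a proper, lower semicontinuous convex function $R$. We write $\operatorname{prox}_R(y)$ for the solution of (1) with $A=I$ and $\lambda=1$. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, let $g$ denote a standard Gaussian vector, and let $\varphi=(1+\sqrt5)/2$.

In denoising, $Y=X+e$ with independent $X\sim\pi$ and $e\sim\gamma_\sigma$. For a denoiser $D$, put

$$\operatorname{MSE}(D;\pi)=\mathbb E\|D(Y)-X\|^2 .$$

We write $\operatorname{MSE}(D;x)$ when $\pi$ is the point mass at $x$.

A map $b$ is *monotone* if $\langle b(y)-b(y'),y-y'\rangle\ge0$ for all $y,y'$. Our benchmark is

$$\operatorname{OPT}(\pi)=\inf\{\operatorname{MSE}(D;\pi):\ \mathrm{id}-D\text{ is continuous and monotone}\}.$$

This class contains every 1-Lipschitz denoiser. In particular it contains $\operatorname{prox}_{\lambda R}$ for every convex $R$ and every $\lambda>0$.

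Besides Gaussian concentration and the Gaussian Poincaré inequality, we use three classical facts.

- **(F1)** For a density $p$, there is a $p$-a.e. unique gradient of a convex function $T$ that pushes $p$ to $\gamma_\sigma$. It satisfies $p=\gamma_\sigma(T)\det\nabla T$ $p$-a.e. (Brenier, 1991; McCann, 1997).
- **(F2)** If $p=\exp(-V)$ is smooth and $\nabla^2V\preceq s^{-2}I$, this map is $(\sigma/s)$-Lipschitz (Caffarelli, 2000; Chewi and Pooladian, 2022, Theorem 1).
- **(F3)** If $b:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and $c>0$, then $\mathrm{id}+cb$ is a bijection with a 1-Lipschitz inverse (Minty, 1962).

### 3.2 Noise Preserving for Regularizer Selection

Call $R$ *noise-preserving* for $(\pi,\sigma)$ if

$$Y-\operatorname{prox}_R(Y)\sim\mathcal N(0,\sigma^2I). \tag{2}$$

**Proposition 1.** For every $\pi$ and $\sigma>0$ there is a convex noise-preserving regularizer $R_\sigma$. It is unique up to an additive constant and has compact sublevel sets. Its proximal map is $D_\sigma=\mathrm{id}-T_\sigma$, where $T_\sigma$ is the map in (F1) for $p=\pi*\gamma_\sigma$.

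This is a short consequence of (F2), which Valdimarsson (2007) extended and applied to Gaussian convolutions.

Criterion (2) is also a likelihood problem. For a Lipschitz monotone map $T$, let $\nabla^sT$ be the symmetric part of its Jacobian, and define

$$q_T(y)=\gamma_\sigma(T(y))\det\nabla^sT(y).$$

When $T$ is a gradient, this is the density of a convex potential flow (Huang et al., 2021). For $M\succeq0$, let $\Psi(M)=\operatorname{tr}M-n-\log\det M\in[0,\infty]$.

**Lemma 1.** Every Lipschitz monotone $T$ satisfies $\int q_T\le1$. For every signal law $\pi$,

$$\mathbb E[-\log q_T(Y)]=h(\gamma_\sigma)+\frac{\operatorname{MSE}(\mathrm{id}-T;\pi)}{2\sigma^2}+\mathbb E\,\Psi(\nabla^sT(Y)), \tag{3}$$

where $h$ denotes differential entropy.

By (F1), $q_{T_\sigma}$ is the density of $Y$, so $T_\sigma$ minimizes (3). Thus one fits a flow to noisy images and subtracts from each image its latent code.

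### 3.3 An End-to-End Solver

**Algorithm 1: Noise-preserving reconstruction**

1. **Input:** a level $\tau>0$ and training images corrupted by $\mathcal N(0,\tau^2I)$ noise.
2. Maximize $\mathbb E\log q_T(Y)$, with base density $\gamma_\tau$, over 1-Lipschitz gradients of convex functions. The population solution is $T_\tau$, which defines $R_\tau$.
3. For denoising at level $\sigma=\tau$, return $y-T_\tau(y)$.
4. For compressed sensing with $m$ measurements, return
$$\hat x\in\arg\min\{R_\tau(x'):\ \|y-Ax'\|\le2\tau\sqrt m\}. \tag{4}$$

Program (4) is convex, and the proximal map of $R_\tau$ costs one evaluation of the flow. Any solution of (1) with $R=R_\tau$, $\lambda>0$ and residual norm $2\tau\sqrt m$ solves (4). So (4) is the entropy-preserving rule at noise level $2\tau$.

**Remark 1.** Suppose the images are dequantized, so that $\pi=\pi_0*\gamma_s$ for some $s>0$. Then the denoising objective with $R_\sigma$ satisfies all three assumptions of Liu et al. (2022): smoothness, an error bound, and a Lipschitz solution path. The error bound holds globally. Appendix A.1 verifies this.

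## 4 Theoretical Analysis

### 4.1 Denoising

Our main result assumes no relation between the flow and the test images.

**Theorem 1.** Let $T$ be any Lipschitz monotone map and $\pi'$ any signal law. Then

$$\sqrt{\operatorname{MSE}(\mathrm{id}-T;\pi')}\ \le\ \varphi\sqrt{\operatorname{OPT}(\pi')}+\sigma\sqrt{2\operatorname{KL}(\pi'*\gamma_\sigma\,\|\,q_T)}. \tag{5}$$

The divergence in (5) is the excess negative log-likelihood of the flow on noisy test images. It covers approximation error, training error and distribution shift together. The benchmark is allowed to be tuned to the test distribution.

**Corollary 1.** Let $D_\sigma$ be the noise-preserving denoiser for $\pi$.

(i) $\operatorname{MSE}(D_\sigma;\pi)\le\varphi^2\operatorname{OPT}(\pi)$.

(ii) If $\pi*\gamma_\sigma$ is log-concave, and in particular if $\pi$ is, then
$$\operatorname{MSE}(D_\sigma;\pi)\le2\,\mathbb E\|X-\mathbb E[X|Y]\|^2 .$$

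(iii) For every $D'$ in the benchmark class and all $d,a\ge0$,
$$\pi\big\{x:\ \operatorname{MSE}(D';x)\le\sigma^2d^2,\ \ \operatorname{MSE}(D_\sigma;x)>\sigma^2(\varphi d+a)^2\big\}\le \exp(-a^2/2).$$

(iv) For every $x\in\mathbb R^n$,
$$\operatorname{MSE}(D_\sigma;x)\le2\sigma^2\operatorname{KL}\big(\mathcal N(x,\sigma^2I)\,\|\,\pi*\gamma_\sigma\big).$$
Consequently $\operatorname{MSE}(D_\sigma;\pi)\le2\sigma^2I(X;Y)$.

Part (iii) makes the comparison image by image. Suppose an expert who knows $x$ picks the lowest-risk choice among $N$ convex regularizers or weights. By a union bound, outside a set of images of mass $\delta$, the root mean squared error of $D_\sigma$ is at most $\varphi$ times the expert's plus $\sigma\sqrt{2\log(N/\delta)}$.

*Proof sketch of Theorem 1.* Move $T$ part of the way toward the residual map of a competitor. The result is still monotone, so it defines a sub-probability density. Its log-likelihood therefore cannot exceed that of $T$ by more than the divergence in (5).

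By (3), any gain in squared error must then be offset by an increase in $\Psi$. A matrix inequality bounds this increase by the squared Frobenius norm of the competitor's Jacobian. Finally, a near-optimal competitor can be chosen for which this squared norm is, on average, essentially at most its risk. Optimizing the step length gives $\varphi$.

Identity (3) is the computation behind Talagrand's transport inequality (Talagrand, 1996; Cordero-Erausquin, 2002), and part (iv) also follows directly from that inequality. The interpolation is in the spirit of McCann (1997). Part (iii) parallels the competitive optimality of Shannon codes (Cover, 1991). The new step is the comparison with an arbitrary competitor, in Lemmas 2 and 3.

### 4.2 Compressed Sensing

From now on, an $m\times n$ measurement matrix has i.i.d. $\mathcal N(0,1/m)$ entries. Fix $\kappa\ge3$.

**Definition 1.** A convex regularizer $R'$ *recovers $x$ to accuracy $\varepsilon$ from $m'$ measurements* if, with probability at least $1/2$ over an $m'\times n$ matrix $A'$, there exist $x'$ and $u$ with

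$$\|x'-x\|\le\varepsilon,\qquad A'^\top u\in\partial R'(x'),\qquad \kappa^{-1}\le\|u\|\le\kappa .$$

This definition favors the competitor. A solution of (1) satisfies the subgradient condition with $u=(y-A'x')/\lambda$. So $\lambda$ may be chosen with ground truth, and the noise may be arbitrary. Constrained programs are covered by taking $u$ to be the multiplier. The range $\kappa$ will enter only through $\log\log\kappa$.

**Theorem 2.** Suppose some convex regularizer recovers every $x$ in a Borel set $S$ to accuracy $\varepsilon>0$ from $m'\le n$ measurements. Let $\alpha\in(0,1/3)$ and $\delta\in(0,1)$, and put $\ell=\log(33\sqrt n\,\log(\kappa)/\delta)$. Assume

$$(1-3\alpha)\sqrt m\ \ge\ \varphi\sqrt{m'}+10\sqrt\ell . \tag{6}$$

Let $R_\tau$ be the noise-preserving regularizer for $\pi$ at level $\tau=\varepsilon/(\alpha\sqrt m)$. Then the following holds for all $x\in S$ outside a set of $\pi$-mass at most $2\delta$. With probability at least $1-2\delta$ over $A$, for every noise vector with $\|e\|\le\varepsilon$, every solution of (4) satisfies

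$$\|\hat x-x\|\ \le\ \frac{6\,\varepsilon}{\alpha^2\delta}\Big(1+\frac{n\,\pi(S^c)}{m}\Big).$$

When $m'\gg\ell$, condition (6) permits $m=(\varphi^2+O(\alpha))m'$. The last factor is at most 2 if the competitor succeeds on all but an $m/n$ fraction of the prior. The regularizer $R_\tau$ does not depend on the competitor or on $S$.

## 5 Examples

Four examples delimit the guarantees. Take $\sigma=1$.

**Proposition 2.**

(i) The factor 2 in Corollary 1(ii) is sharp.

(ii) The best constant in Corollary 1(i) is strictly larger than 2.

(iii) The factor 2 in Corollary 1(iv) is sharp for the whole benchmark class: $\sup_\pi\operatorname{OPT}(\pi)/I(X;Y)=2$.

(iv) In $\mathbb R^{n+1}$ there are a signal $x$ and a convex quadratic $R$ with $\operatorname{MSE}(\operatorname{prox}_R;x)\le3$, such that every $\lambda$ that preserves the entropy in expectation has $\operatorname{MSE}(\operatorname{prox}_{\lambda R};x)\ge n^{1/3}/4$.

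Part (iv) is an instance of the familiar over-smoothing of the discrepancy principle. Matching the entropy can lose an unbounded factor. The worst-case loss from matching the law lies between 3.0 and 4.2 dB.

## 6 Conclusion

Requiring the residual to have the law of the noise selects a single convex regularizer. For every prior, that regularizer is within a small constant of the best convex one, in both denoising error and number of measurements.

The exact constant in $(2,\varphi^2]$ remains open. We also do not claim that $T_\sigma$ can always be represented or learned efficiently. Theorem 1 accounts for an imperfect fit, whereas Theorem 2 is proved only for the exact regularizer.

## A Omitted Proofs for Denoising

### A.1 Proof of Proposition 1 and Remark 1

*Existence.* The density $p=\pi*\gamma_\sigma$ is smooth and positive, and

$$-\nabla^2\log p(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(X\mid Y=y)\preceq\sigma^{-2}I .$$

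By (F1) and (F2), $T_\sigma=\nabla\psi$ for a convex $\psi$ with 1-Lipschitz gradient. Hence the conjugate $\psi^*$ is 1-strongly convex, and

$$R_\sigma=\big(\psi^*-\tfrac12\|\cdot\|^2\big)^*$$

is a convex regularizer. Its Moreau envelope has conjugate $R_\sigma^*+\frac12\|\cdot\|^2=\psi^*$, so the envelope equals $\psi$. The gradient of the Moreau envelope of any convex $R$ is $\mathrm{id}-\operatorname{prox}_R$. Therefore $\operatorname{prox}_{R_\sigma}=\mathrm{id}-T_\sigma$, which gives (2).

*Uniqueness.* If a convex $R$ satisfies (2), the gradient of its Moreau envelope pushes $p$ to $\gamma_\sigma$. By (F1) and continuity, this gradient equals $T_\sigma$. That determines the envelope, and hence $R$, up to a constant.

*Sublevel sets.* Since $T_\sigma(y)\in\partial R_\sigma(D_\sigma(y))$, the convex set $\operatorname{dom}R_\sigma^*$ contains the range of $T_\sigma$, which is dense. So $R_\sigma^*$ is finite everywhere, and $R_\sigma$ is coercive.

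*Remark 1.* If $\pi=\pi_0*\gamma_s$, then (F2) shows that $T_\sigma$ is $\beta$-Lipschitz with $\beta=\sigma/\sqrt{\sigma^2+s^2}<1$. So $D_\sigma$ is a bijection, and $\nabla R_\sigma=T_\sigma\circ D_\sigma^{-1}$ is $\beta/(1-\beta)$-Lipschitz. The objective is therefore smooth. It is also 1-strongly convex, which gives the global error bound.

Monotonicity of $\nabla R_\sigma$ and the relation $y-\hat x(\lambda)=\lambda\nabla R_\sigma(\hat x(\lambda))$ give $\|\nabla R_\sigma(\hat x(\lambda))\|\le\|\nabla R_\sigma(y)\|$. Strong convexity then yields

$$\|\hat x(\lambda_1)-\hat x(\lambda_2)\|\le|\lambda_1-\lambda_2|\,\|\nabla R_\sigma(y)\|.\qquad\square$$

In the rest of Appendix A we rescale so that $\sigma=1$.

### A.2 Proof of Lemma 1

Monotonicity gives $\nabla^sT\succeq0$ wherever $T$ is differentiable. Let $E$ be the set where $T$ is differentiable and $\nabla^sT\succ0$. Then $q_T=0$ almost everywhere outside $E$.

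The map $T$ is injective on $E$. Indeed, suppose $T(y)=T(y')$ with $y\in E$ and $y'\ne y$. The function $t\mapsto\langle T(y+t(y'-y)),y'-y\rangle$ is nondecreasing and takes equal values at 0 and 1. It is therefore constant on $[0,1]$, which contradicts its positive derivative at 0.

For $M\succ0$ and skew-symmetric $H$, we have $\det(M+H)\ge\det M$. This holds because the eigenvalues of $M^{-1/2}HM^{-1/2}$ are zero or come in imaginary conjugate pairs. By the area formula,

$$\int q_T\le\int_E\gamma_1(T)\det\nabla T=\int_{T(E)}\gamma_1\le1 .$$

Next, $Y-T(Y)-X=e-T(Y)$, and Gaussian integration by parts gives $\mathbb E\langle e,T(Y)\rangle=\mathbb E\operatorname{tr}\nabla^sT(Y)$. Hence

$$\mathbb E\|T(Y)\|^2=\operatorname{MSE}(\mathrm{id}-T;\pi)+2\,\mathbb E\operatorname{tr}\nabla^sT(Y)-n .$$

Substituting into $-\log q_T=-\log\gamma_1(0)+\frac12\|T\|^2-\log\det\nabla^sT$, and using $h(\gamma_1)=-\log\gamma_1(0)+n/2$, proves (3). $\square$

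### A.3 Proof of Theorem 1

The proof needs two lemmas. The first controls $\Psi$ along a segment whose endpoint may be singular.

**Lemma 2.** For $\Sigma\succ0$, $Q\succeq0$ and $s\in(0,1]$,

$$\Psi(s\Sigma+(1-s)Q)\le\Psi(\Sigma)+\log(1/s)\,\|I-Q\|_F^2 .$$

*Proof.* Let $M=s\Sigma+(1-s)Q$, so that $s\,dM/ds=M-Q$. Then

$$-s\frac{d}{ds}\Psi(M)=\operatorname{tr}\big[(I-M^{-1})(Q-M)\big]=n+\operatorname{tr}Q-\operatorname{tr}M-\operatorname{tr}(M^{-1}Q).$$

Expanding $\|M^{1/2}-M^{-1/2}Q^{1/2}\|_F^2\ge0$ gives $\operatorname{tr}M+\operatorname{tr}(M^{-1}Q)\ge2\operatorname{tr}Q^{1/2}$. So the right side is at most

$$\|I-Q^{1/2}\|_F^2\le\|I-Q\|_F^2 .$$

Divide by $s$ and integrate from $s$ to 1. $\square$

The second lemma is a reverse Poincaré inequality for near-optimal denoisers.

**Lemma 3.** For every $d>\sqrt{\operatorname{OPT}(\pi')}$ there is a Lipschitz denoiser $D$, with $\mathrm{id}-D$ monotone, such that

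$$\operatorname{MSE}(D;\pi')\le d^2\qquad\text{and}\qquad\mathbb E\|\nabla D(Y)\|_F^2\le d^2,$$

where $Y\sim\pi'*\gamma_1$.

*Proof.* Write $\operatorname{OPT}=\operatorname{OPT}(\pi')$, which is at most $n$. Fix $a>0$ and put $t=\sqrt{1+a}$. Choose a continuous monotone $b_0$ with $\operatorname{MSE}(\mathrm{id}-b_0;\pi')\le\operatorname{OPT}+a^2$.

*Step 1: pass to noise level $t$.* By (F3), $J=(\mathrm{id}+(t-1)b_0)^{-1}$ is 1-Lipschitz. Hence

$$b_1=t\,b_0\circ J=\frac{t}{t-1}(\mathrm{id}-J)$$

is Lipschitz and monotone. Let $D_1=\mathrm{id}-b_1$.

Fix $x$ and $e$. Put $y=J(x+te)$, $w=e-b_0(y)$ and $v=e-b_0(x+e)$. The definition of $J$ gives $y-(x+e)=(t-1)w$. Monotonicity of $b_0$ then gives $\langle v-w,w\rangle\ge0$, so $\|w\|\le\|v\|$. Since $D_1(x+te)-x=tw$,

$$\mathbb E\|D_1(X+te)-X\|^2\le(1+a)(\operatorname{OPT}+a^2). \tag{7}$$

*Step 2: average over the extra noise.* Let $D(y)=\mathbb E D_1(y+\sqrt a\,g)$. The map $\mathrm{id}-D$ is an average of translates of $b_1$, so it is Lipschitz and monotone.

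Integration by parts gives $\mathbb E[D_1(y+\sqrt a\,g)g^\top]=\sqrt a\,\nabla D(y)$. By Bessel's inequality,

$$\mathbb E\|D_1(y+\sqrt a\,g)-D(y)\|^2\ge a\|\nabla D(y)\|_F^2 .$$

The vector $e+\sqrt a\,g$ has the law of $te$. Conditioning on $(X,e)$ and splitting the left side of (7) into squared bias and variance gives

$$\operatorname{MSE}(D;\pi')+a\,\mathbb E\|\nabla D(Y)\|_F^2\le(1+a)(\operatorname{OPT}+a^2).$$

Since $D$ belongs to the benchmark class, $\operatorname{MSE}(D;\pi')\ge\operatorname{OPT}$. It follows that $\mathbb E\|\nabla D(Y)\|_F^2\le\operatorname{OPT}+a(1+a)$. Both claims hold once $a$ is small enough. $\square$

*Proof of Theorem 1.* Let $p'=\pi'*\gamma_1$, $K=\operatorname{KL}(p'\|q_T)$ and $W^2=\operatorname{MSE}(\mathrm{id}-T;\pi')$. We may assume $K<\infty$. The entropy $h(p')$ is finite, because $p'$ is bounded and has a finite second moment. By (3), $\mathbb E\Psi(\nabla^sT(Y))$ is finite, so $\nabla^sT\succ0$ almost everywhere.

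Let $D$ be any Lipschitz denoiser with monotone residual. For $s\in(0,1]$ set

$$b=sT+(1-s)(\mathrm{id}-D).$$

By Lemma 1, $\int q_b\le1$. Gibbs' inequality therefore gives

$$\mathbb E[-\log q_b(Y)]\ge h(p')=\mathbb E[-\log q_T(Y)]-K .$$

Expand both sides with (3). Apply Lemma 2 with $\Sigma=\nabla^sT$ and $Q=I-\nabla^sD$, and cancel $\mathbb E\Psi(\nabla^sT(Y))$. This gives

$$W^2\le\operatorname{MSE}\big(s(\mathrm{id}-T)+(1-s)D;\pi'\big)+2\log(1/s)\,\mathbb E\|\nabla D(Y)\|_F^2+2K. \tag{8}$$

Now take $D$ and $d$ from Lemma 3. By Minkowski's inequality,

$$W^2\le\big(sW+(1-s)d\big)^2+2d^2\log(1/s)+2K .$$

Suppose $W=(\varphi+z)d$ with $z>0$, and choose $s=1/(1+\varphi z)$. Because $\varphi-1=1/\varphi$, we have $sW+(1-s)d=\varphi d$. Hence

$$(\varphi+z)^2d^2\le\varphi^2d^2+2d^2\log(1+\varphi z)+2K\le\varphi^2d^2+2\varphi zd^2+2K .$$

This says $z^2d^2\le2K$. So $W\le\varphi d+\sqrt{2K}$, and the same bound is trivial when $W\le\varphi d$. Let $d\downarrow\sqrt{\operatorname{OPT}(\pi')}$. $\square$

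### A.4 Proof of Corollary 1

Here $T=T_1$, and $q_T=p=\pi*\gamma_1$ almost everywhere.

(i) Take $\pi'=\pi$ in Theorem 1.

(ii) Let $D(y)=\mathbb E[X|Y=y]=y+\nabla\log p(y)$ and $\mu=\operatorname{MSE}(D;\pi)$. Log-concavity gives $0\preceq\nabla D=\operatorname{Cov}(X|Y)\preceq I$. So $D$ may be used in (8), and

$$\mathbb E\|\nabla D(Y)\|_F^2\le\mathbb E\operatorname{tr}\nabla D(Y)=\mu .$$

By orthogonality, the first term on the right of (8) equals $\mu+s^2(W^2-\mu)$. With $K=0$ we obtain $(1-s^2)(W^2-\mu)\le2\mu\log(1/s)$. Dividing by $1-s^2$ and letting $s\uparrow1$ gives $W^2\le2\mu$.

(iii) Let $B$ be the set in question, and suppose $\pi(B)>0$. For $\pi'=\pi(\cdot\,|B)$ we have $\pi'*\gamma_1\le p/\pi(B)$ and $\operatorname{OPT}(\pi')\le d^2$. Theorem 1 gives

$$\varphi d+a\le\varphi d+\sqrt{2\log(1/\pi(B))},$$

which is the claim.

(iv) Take $\pi'$ to be the point mass at $x$. The constant denoiser shows that $\operatorname{OPT}(\pi')=0$. Averaging over $x\sim\pi$ gives the mutual information. $\square$

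### A.5 Proof of Proposition 2

(i) For $\pi=\mathcal N(0,s^2)$ we have $T_1(y)=y/\sqrt{1+s^2}$. The error is $2-2/\sqrt{1+s^2}$, while the Bayes error is $s^2/(1+s^2)$. Let $s\to\infty$.

(ii) Let $\pi$ put mass $w$ at each of $\pm2L$ and spread the rest uniformly on $[-L,L]$. Clipping to $[-2L,2L]$ shows that $\operatorname{OPT}(\pi)\le1-w$.

Both $e$ and $T_1(Y)$ are standard normal. So the error of $D_1$ is $2-2\mathbb E[eT_1(Y)]$, and the product $eT_1(Y)$ is uniformly integrable in $L$. The map $T_1$ is the Gaussian quantile function composed with the distribution function of $Y$.

Let $L\to\infty$. On the uniform part, $T_1(Y)$ converges to a function of $X/L$ alone, which contributes nothing to $\mathbb E[eT_1(Y)]$. At each atom, it converges to a function of $e$ distributed as a Gaussian tail of mass $w$. If $s_w$ is the standard deviation of that tail, the limiting error is at least $2-4ws_w$. Since $s_w\to0$ as $w\to0$, this exceeds $2(1-w)$ for small $w$.

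(iii) The upper bound is Corollary 1(iv). For the lower bound, let $\pi$ put mass $w$ at $L=1/w$ and the rest at 0. As $w\to0$, we have $I(X;Y)\le(1+o(1))\,w\log(1/w)$.

Fix $c\in(0,1)$, put $\theta=c\sqrt{2\log(1/w)}$, and let $b$ be any nondecreasing residual map. If $b(L/2)\ge\theta$, the error is at least

$$w\,\mathbb E\big[(\theta-e)_+^2;\ e\ge-L/2\big]=(2c^2-o(1))\,w\log(1/w).$$

Otherwise, for small $w$, it is at least

$$(1-w)\Pr(\theta+1\le e\le\theta+2)=w^{c^2+o(1)},$$

which is larger. Let $c\uparrow1$.

(iv) Take $x=(n,0,\dots,0)$ and $R(x)=x_0^2/(2n)+\frac{\sqrt n}{2}\sum_{i=1}^nx_i^2$. Then

$$\operatorname{MSE}(\operatorname{prox}_{\lambda R};x)=\frac{1+\lambda^2}{(1+\lambda/n)^2}+\frac{n}{(1+\lambda\sqrt n)^2},$$

which is at most 3 at $\lambda=1$.

Preserving the entropy in expectation means $\mathbb E\|Y-\operatorname{prox}_{\lambda R}(Y)\|^2=n+1$. By integration by parts, this says that the error equals $2\operatorname{tr}\nabla\operatorname{prox}_{\lambda R}$, which is at least $2n/(1+\lambda\sqrt n)$. If $\lambda\le n^{1/6}$, this is at least $n^{1/3}$. If $\lambda>n^{1/6}$, the first term of the display is at least $n^{1/3}/4$. $\square$

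## B Omitted Proofs for Compressed Sensing

We turn the competitor into a family of denoisers, compare with them through Theorem 1, and convert the result back into a recovery guarantee.

Both conversions use a form of Gordon's (1988) inequality for Lipschitz functions. Schechtman (1989) proves such a bound with an unspecified constant. We need the constant 1, which follows from the interpolation method of Chatterjee (2005).

**Lemma 4.** Let $\Gamma$ have i.i.d. standard Gaussian entries, let $F$ be 1-Lipschitz, and let $\Omega$ be a nonempty set of unit vectors. Put $w(\Omega)=\mathbb E\sup_{\omega\in\Omega}\langle g',\omega\rangle$ for a standard Gaussian $g'$. With probability at least $1-\exp(-t^2/2)$,

$$\inf_{\omega\in\Omega}F(\Gamma\omega)\ge\mathbb EF(g)-w(\Omega)-t .$$

*Proof.* The infimum is 1-Lipschitz in $\Gamma$, so by concentration it suffices to bound its mean. By approximation, we may take $\Omega$ finite and $F$ smooth with bounded second derivatives. With $\Gamma,g,g'$ independent and $s\in[0,1]$, let

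$$\xi_\omega=\sqrt s\,\Gamma\omega+\sqrt{1-s}\,g,\qquad Z_\omega=F(\xi_\omega)+\sqrt{1-s}\,\langle g',\omega\rangle .$$

For $\beta>0$, let $H(s)=-\beta^{-1}\mathbb E\log\sum_\omega\exp(-\beta Z_\omega)$, and let $p_\omega\propto\exp(-\beta Z_\omega)$ be probability weights.

Each $\xi_\omega$ has covariance $I$ for all $s$. The second derivatives of $F$ therefore drop out of the Gaussian interpolation formula, which gives

$$H'(s)=\frac\beta2\,\mathbb E\sum_{\omega,\omega'}p_\omega p_{\omega'}\big(1-\langle\omega,\omega'\rangle\big)\big(1-\langle\nabla F(\xi_\omega),\nabla F(\xi_{\omega'})\rangle\big)\ge0 .$$

Letting $\beta\to\infty$ in $H(1)\ge H(0)$ yields $\mathbb E\inf_\omega F(\Gamma\omega)\ge\mathbb EF(g)-w(\Omega)$. $\square$

**Lemma 5 (from recovery to denoising).** Fix $R'$, $m'\le n$ and $\tau>0$. There are $N\le11\sqrt n\log\kappa$ proximal maps $P_1,\dots,P_N$ with the following property. If $R'$ recovers $x$ to accuracy $\varepsilon$ from $m'$ measurements, then for some $j$,

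$$\tau^{-1}\big(\mathbb E\|P_j(x+\tau g)-x\|^2\big)^{1/2}\le\sqrt{m'}+\varepsilon/\tau+2+\sqrt{2\log(3N)} .$$

*Proof.* Let $L=4\sqrt n$. Let $(\beta_j)$ be the geometric grid with ratio $1+1/L$ in $[\sqrt{m'}/\kappa,\sqrt{m'}\kappa]$, starting at the left endpoint. It has $N\le1+2(L+1)\log\kappa\le11\sqrt n\log\kappa$ points. Put

$$P_j=\operatorname{prox}_{\tau\beta_jR'},\qquad F_j(z)=\|P_j(x+\tau z)-x\|/\tau .$$

Each $F_j$ is 1-Lipschitz.

Let $\Gamma=\sqrt{m'}A'^\top$. We have $\|\Gamma\|\le\sqrt n+\sqrt{m'}+2\le L$ except with probability $\exp(-2)$. So with probability greater than $1/3$, this bound and the event of Definition 1 both hold.

On that event, put $\omega=u/\|u\|$ and $\beta=\sqrt{m'}/\|u\|$, so that $\Gamma\omega\in\beta\,\partial R'(x')$. Choose $j$ with $\beta_j\le\beta<(1+1/L)\beta_j$. Then $z=(\beta_j/\beta)\Gamma\omega$ lies in $\beta_j\partial R'(x')$, and $\|z-\Gamma\omega\|\le1$.

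For $c=P_j(x+\tau z)$ we have $x+\tau z-c\in\tau\beta_j\partial R'(c)$. Monotonicity of $\partial R'$ gives $\langle x-c,c-x'\rangle\ge0$, and hence $\|c-x\|\le\|x'-x\|\le\varepsilon$. Therefore $F_j(\Gamma\omega)\le\varepsilon/\tau+1$.

It follows that, for some fixed $j$, the inequality $\inf_{\|\omega\|=1}F_j(\Gamma\omega)\le\varepsilon/\tau+1$ holds with probability greater than $1/(3N)$. Lemma 4 with $t=\sqrt{2\log(3N)}$ gives

$$\mathbb EF_j(g)\le\sqrt{m'}+\varepsilon/\tau+1+t .$$

Finally, $\operatorname{Var}F_j(g)\le1$ by the Poincaré inequality. $\square$

For the noise-preserving denoiser at level $\tau$, define

$$r(x)=\tau^{-2}\,\mathbb E\|D_\tau(x+\tau g)-x\|^2,\qquad k(x)=\tau^{-1}\,\mathbb E\langle g,D_\tau(x+\tau g)\rangle .$$

Here $k(x)=\mathbb E\operatorname{tr}\nabla D_\tau(x+\tau g)\ge0$. The residual at $x$ has second moment $\tau^2(n-2k(x)+r(x))$. So (2) forces

$$\mathbb E\,k(X)=\tfrac12\,\mathbb E\,r(X)\qquad\text{for }X\sim\pi. \tag{9}$$

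**Lemma 6 (from denoising to recovery).** Let $t>0$, and suppose $\sqrt{r(x)}+1+t\le(1-\alpha)\sqrt m$. With probability at least $1-2\exp(-t^2/2)$, for all $\|e\|\le\tau\sqrt m$, program (4) has a solution, and every solution satisfies

$$\|\hat x-x\|\le\frac{\tau\sqrt m}{\alpha}\Big(5+\frac{k(x)}m\Big).$$

*Proof.* Write $R=R_\tau$, $r=r(x)$ and $k=k(x)$. Let $c_g=D_\tau(x+\tau g)$, $v_g=c_g-x$ and $\bar c=\mathbb Ec_g$. Then $\|\bar c-x\|\le\tau\sqrt r$, and $\tau g-v_g\in\partial R(c_g)$.

The variable $R(c_g)$ is bounded below, and the subgradient inequality bounds it above by a quadratic in $\|g\|$. So it is integrable, and Jensen's inequality gives $R(\bar c)\le\mathbb ER(c_g)<\infty$.

*Feasibility.* With probability at least $1-\exp(-t^2/2)$,

$$\|A(\bar c-x)\|\le\tau\sqrt r\,(1+t/\sqrt m)\le\tau(\sqrt r+t)\le\tau\sqrt m .$$

Then $\bar c$ is feasible for (4), and a solution exists by Proposition 1. For any solution, $w=\hat x-\bar c$ satisfies $R(\bar c+w)\le R(\bar c)$ and $\|Aw\|\le4\tau\sqrt m$.

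*Width.* Define

$$\Delta_g=R(\bar c)-R(c_g)-\langle\tau g-v_g,\bar c-c_g\rangle\ge0 .$$

Its mean satisfies $\mathbb E\Delta_g\le\tau^2k-\mathbb E\|c_g-\bar c\|^2\le\tau^2k$. For every $w$ with $R(\bar c+w)\le R(\bar c)$, the subgradient inequality at $c_g$ gives

$$\tau\langle g,w\rangle\le\langle v_g,w\rangle+\Delta_g .$$

Put $\rho=\tau\sqrt m\,(4+k/m)/\alpha$, and let $\Omega$ be the set of directions of all such $w$ with $\|w\|>\rho$. If $\Omega$ is nonempty, the last display gives $w(\Omega)\le\sqrt r+\tau k/\rho$.

*Conclusion.* Apply Lemma 4 with $\Gamma=\sqrt mA$ and $F=\|\cdot\|$, for which $\mathbb EF(g)\ge\sqrt m-1$. With probability at least $1-\exp(-t^2/2)$,

$$\inf_{\omega\in\Omega}\|A\omega\|\ge\alpha-\frac{\tau k}{\rho\sqrt m}=\frac{4\tau\sqrt m}{\rho}.$$

On both events, $\|\hat x-\bar c\|>\rho$ would contradict $\|A(\hat x-\bar c)\|\le4\tau\sqrt m$. Hence $\|\hat x-x\|\le\rho+\tau\sqrt m$, which proves the lemma. $\square$

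*Proof of Theorem 2.* Put $d=\sqrt{m'}+\alpha\sqrt m+2+\sqrt{2\ell}$, and note that $\log(3N/\delta)\le\ell$. By Lemma 5, $S$ splits into Borel sets $B_1,\dots,B_N$ such that $P_j$ has error at most $\tau^2d^2$ at noise level $\tau$ at each point of $B_j$. On $B_0=S^c$, the identity denoiser has error $\tau^2n$.

Since $\ell\ge1$, condition (6) implies

$$\varphi d+2\sqrt{2\ell}+1\le\varphi\sqrt{m'}+2\alpha\sqrt m+10\sqrt\ell\le(1-\alpha)\sqrt m. \tag{10}$$

*Bounding $r$.* Apply Corollary 1(iii) to each $P_j$ with $a=\sqrt{2\ell}$. This gives $\sqrt{r(x)}\le\varphi d+\sqrt{2\ell}$ for all $x\in S$ outside a set of mass $N\exp(-\ell)\le\delta$.

*Bounding $k$.* Apply Theorem 1 to $\pi(\cdot\,|B_j)$ for each $B_j$ of positive mass. As in Appendix A.4, the divergence is at most $\log(1/\pi(B_j))$. Also,

$$\sum_j\pi(B_j)\log\frac1{\pi(B_j)}\le\log(N+1)\le\ell .$$

Minkowski's inequality and (10) now give

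$$\sqrt{\mathbb E\,r(X)}\le\varphi\sqrt{d^2+n\,\pi(S^c)}+\sqrt{2\ell}\le\sqrt m+\varphi\sqrt{n\,\pi(S^c)} .$$

By (9), $\mathbb E\,k(X)\le m+3n\,\pi(S^c)$. By Markov's inequality, $k(x)\le(m+3n\,\pi(S^c))/\delta$ outside a set of mass $\delta$.

For every remaining $x\in S$, inequality (10) verifies the hypothesis of Lemma 6 with $t=\sqrt{2\ell}$. The failure probability is at most $2\exp(-\ell)\le2\delta$. Since $\tau\sqrt m=\varepsilon/\alpha\ge\|e\|$,

$$\|\hat x-x\|\le\frac{\varepsilon}{\alpha^2}\Big(5+\frac{1+3n\,\pi(S^c)/m}{\delta}\Big)\le\frac{6\,\varepsilon}{\alpha^2\delta}\Big(1+\frac{n\,\pi(S^c)}m\Big).\qquad\square$$
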